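# The Dimension of a Hidden Free Energy Landscape Is Testable Exactly up to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy scalar time series is often explained by Brownian dynamics on a low-dimensional free energy landscape, seen through an unknown emission function. A poor fit may mean that a latent dimension is missing, or only that the landscape and emission were not flexible enough. We determine when data can tell these cases apart. For a $d$-dimensional system satisfying an explicit generic condition, the hypothesis that some $k$-dimensional model generated the data is testable if and only if $k<\min(d,3)$. In that range, a single trajectory rejects the hypothesis with exponentially small error, uniformly over all landscapes, diffusion tensors, emissions and noise laws. Three dimensions can never be rejected, because smooth three-dimensional landscapes approximate the observations of every reversible Markov process. The obstruction in two dimensions is topological, and comes from Euler's bound for planar graphs.

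---

How many coordinates a free energy landscape needs is a basic question in the analysis of single-molecule recordings and other equilibrium time series. Briand and Grubmüller [1] infer a one-dimensional landscape together with a non-parametric, possibly non-injective emission function. They read some failures of this model as signs of a hidden degree of freedom, and name higher latent dimension as a next step. A free emission, however, can fold a low-dimensional latent space over the observations arbitrarily many times. It is therefore not clear that any data set can rule out a given dimension.

Existing tests assume that the latent coordinate is the observed one. Transition-path probabilities [2] and transition-path times [3] can exclude diffusion along the measured coordinate, but a non-injective function of a one-dimensional diffusion is in general already non-Markovian. Delay embedding [4] treats deterministic dynamics. Identifiability theorems separate a signal from unknown noise [5], or recover certain emissions on a known torus [6]. They compare laws that are exactly equal, whereas a test must also exclude every limit of increasingly irregular models, as Donoho explained for functionals of a density [7]. Certificates valid for hidden networks of any size have recently been obtained for irreversibility [8], but they do not concern spatial dimension.

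Analysis suggests that two and three dimensions behave differently. Thin tubes in three dimensions realize arbitrary networks. Colin de Verdière used this to prescribe eigenvalues [9], and Camar-Eddine and Seppecher to approximate Dirichlet forms by diffusion energies [10]. In the plane, limits of equicoercive diffusion energies remain local [11], and distributional limits of finite planar graphs of bounded degree are recurrent [12]. Pointwise doubling spaces whose blow-ups are planes carry at most two independent Alberti representations [13]. These planar results require uniform ellipticity or geometric control, which an unknown landscape and emission do not provide.

Here we show that data can establish that a landscape has at least two, or at least three, dimensions, but never that it has at least four. The main step is a rank obstruction for limits of planar diffusions, with no uniform bound on any model parameter. We convert it into tests that need no mixing assumption under the null hypothesis. For the converse, we adapt the tube construction of [9, 10] to bound the likelihood of arbitrarily long trajectories.

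## 1 Results

### 1.1 Hidden Brownian dynamics of unknown dimension

Time is measured in sampling intervals and energy in units of $k_BT$. A **$k$-dimensional model** is a stationary reflecting diffusion $X$ on finitely many disjoint boxes in $\mathbb R^k$, with a continuous landscape $G$ and a continuous diffusion tensor $D$ (Methods). Given $X$, the real observations $Y_1,Y_2,\dots$ are independent, and the law of $Y_j$ is an arbitrary function of $X_j$. We write $\mathcal M_k$ for the set of resulting laws of $(Y_j)$. It contains all the $k$-dimensional models of [1].

A **$d$-dimensional system** is such a model on a single box in $\mathbb R^d$, with smooth $D$, a smooth emission $f$, and

$$Y_j=f(X_j)+\xi_j. \tag{1}$$

The noise variables $\xi_j$ are independent of each other and of $X$, with a common density $\varphi$. Put

$$f_1=f,\qquad f_2=\nabla f\cdot D\nabla f,\qquad f_3=\nabla f\cdot D\nabla f_2 .$$

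The system is **non-degenerate** if the gradients of $f_1,\dots,f_{\min(d,3)}$ are linearly independent at one point. This condition does not involve $G$. It holds for an open dense set of emissions for each $D$, and for an open dense set of diffusion tensors for each non-constant $f$ (Methods). Some condition is necessary, since $f$ could ignore an independent coordinate.

### 1.2 Which dimensions can be rejected

A test is a measurable function $T_N(Y_1,\dots,Y_N)\in\{0,1\}$, where $1$ means rejection.

**Theorem 1 (Testable dimensions).** *Let $\mathsf P$ be the observation law of a non-degenerate $d$-dimensional system, and let $k\ge1$.*

1. *If $k<\min(d,3)$, there are tests $T_N$ and constants $C,c>0$ such that*
$$\sup_{\mathsf Q\in\mathcal M_k}\mathsf Q(T_N=1)+\mathsf P(T_N=0)\le Ce^{-cN}\quad\text{for all }N.$$
2. *If $k\ge\min(d,3)$, then for every $N$ and every test,*
$$\mathsf P(T_N=1)\le\sup_{\mathsf Q\in\mathcal M_k}\mathsf Q(T_N=1).$$

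The first clause holds at every fixed sampling interval and noise level. Its supremum includes models with arbitrarily many wells, arbitrarily slow relaxation, discontinuous emissions and state-dependent noise.

### 1.3 Three dimensions reproduce every equilibrium system

The second clause extends far beyond diffusions. An **equilibrium system** is a stationary Markov process on a standard Borel space whose transition operators form a strongly continuous self-adjoint semigroup on $L^2$. It is observed as in (1), through a bounded measurable $f$. Reversible kinetic networks and infinite-dimensional diffusions are included.

Fix a cube in $\mathbb R^3$ and a constant scalar $D$. Let $\mathsf Q^{G,f}$ be the observation law of the model (1) on this cube, with the same noise density as the equilibrium system. A subscript $N$ restricts a law to $N$ observations.

**Theorem 2 (Universality).** *Let $\mathsf P$ be the observation law of an equilibrium system.*

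1. *For every $N$ and $\eta>0$, there are smooth $G,f$ such that $\mathsf Q^{G,f}_N$ is within $\eta$ of $\mathsf P_N$ in total variation.*
2. *Suppose that $\varphi$ is positive and continuous, and that*
$$\int\varphi(y)\sup_{|s|\le B}|\log\varphi(y+s)|\,dy<\infty\quad\text{for every }B. \tag{2}$$
*Then for every $\eta>0$ there are smooth $G,f$ with $\limsup_N N^{-1}\mathrm{KL}(\mathsf P_N\|\mathsf Q_N^{G,f})\le\eta$. Moreover, every prior $\Pi$ on $(G,f)$ with full support in $C^1\times C^0$ satisfies*
$$\frac1N\,\mathrm{KL}\Big(\mathsf P_N\,\Big\|\int\mathsf Q_N^{G,f}\,d\Pi\Big)\longrightarrow0 .$$

Condition (2) holds for Gaussian and Student-$t$ noise. The proof applies unchanged to several simultaneous observables.

### 1.4 Consequences for inference

The tests in Theorem 1 depend on the system, but they can be combined into one procedure that does not.

**Corollary 3.** *Fix $\alpha\in(0,1)$.*

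1. *There are statistics $\hat d_N(Y_1,\dots,Y_N)$ such that $\mathsf Q(\sup_N\hat d_N>k)\le\alpha$ for all $k$ and all $\mathsf Q\in\mathcal M_k$. For every non-degenerate $d$-dimensional system, almost surely $\hat d_N\ge\min(d,3)$ for all large $N$.*
2. *Any statistic of $Y_1,\dots,Y_N$ that exceeds $3$ with probability at most $\alpha$ throughout $\mathcal M_3$ obeys the same bound under every equilibrium system.*
3. *For a non-degenerate $d$-dimensional system and $k<\min(d,3)$, there are $C,c>0$ such that every prior $\Pi$ on $\mathcal M_k$ satisfies $\mathrm{KL}(\mathsf P_N\|\int\mathsf Q_N\,d\Pi)\ge cN-C$.*

## 2 Discussion

Both halves of Theorem 1 come from a crossbar: two perpendicular layers of parallel bars, joined at every crossing. In three dimensions, a crossbar connects any number of wells at independently chosen rates. Conversely, a planar model that imitates a three-dimensional diffusion must spread its flux evenly over a small crossbar. With seven bars per layer, this would require a planar graph with too many edges.

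The results have three consequences for landscape inference. First, a missing dimension in the model of [1] is generically detectable. No refinement of the landscape, emission, noise or prior removes the resulting linear loss in expected log-evidence.

Second, the autocorrelation function alone cannot detect it. A flat interval with a cosine emission gives a single exponential autocovariance of any amplitude and rate. Since $\mathcal M_1$ is convex, it approximates every mixture of exponentials, and hence every reversible autocovariance.

Third, a three-dimensional prior with full support attains the optimal long-run log-evidence per observation for every equilibrium system. An error-controlled claim of a fourth dimension must therefore rest on restrictions placed on the model.

Three limitations remain. The test statistics come from a separation argument, so they and the exponent $c$ are not explicit. The three-dimensional approximants have fine structure, which a fixed smoothness bound or truncated basis would exclude, and we claim no computational saving. Finally, non-degeneracy fails for a linear emission with constant $D$. For such systems, we do not determine when one or two dimensions can be rejected.

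## 3 Methods

### 3.1 Model definition

The latent space $\mathcal X$ is a finite union of disjoint closed boxes in $\mathbb R^k$. The landscape $G$ is continuous, and $D$ is a continuous field of symmetric positive definite matrices. Let $\pi\propto e^{-G}dx$ be the equilibrium probability measure, and set

$$\Gamma(u,v)=\nabla u\cdot D\nabla v,\qquad \mathcal E(u,v)=\int\Gamma(u,v)\,d\pi,\qquad u,v\in H^1(\mathcal X).$$

We abbreviate $\Gamma(u,u)$ to $\Gamma(u)$, and likewise for other bilinear forms. The latent process $X$ is the stationary diffusion associated with the Dirichlet form $\mathcal E$. For constant scalar $D$ and smooth $G$, it solves $dX_t=-D\nabla G(X_t)\,dt+\sqrt{2D}\,dW_t$ with reflection at the boundary. Given $X$, the observation $Y_j$ has law $K(X_j,\cdot)$, where $K$ is any Markov kernel from $\mathcal X$ to $\mathbb R$.

Placing two models side by side, and adding a constant to one landscape, produces any mixture of their laws. Thus $\mathcal M_k$ is convex. Adding an independent unobserved coordinate gives $\mathcal M_k\subset\mathcal M_{k+1}$.

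### 3.2 Genericity of the non-degeneracy condition

The condition is open in the smooth topology. At a fixed interior point, the Gram determinant of the gradients is a polynomial in finitely many derivatives of $f$ and $D$. Density follows if this polynomial does not vanish identically.

Fix $D$, and choose affine coordinates with the point at $0$ and $D(0)=I$. If $D\equiv I$, the emission $g=\sum_i(x_i+ix_i^2/2)$ gives the gradients $(1)_i$, $(2i)_i$ and $(4i^2)_i$ at $0$. The first $\min(d,3)$ of these are independent. For variable $D$, the emission $\lambda^{-1}g(\lambda x)$ reduces to this case as $\lambda\to\infty$.

Now fix a non-constant $f$, and choose local coordinates in which $f=x_1$ up to a constant. Take $D_{11}=1+x_2$, and $D_{12}=D_{21}=x_3$ if $d\ge3$, with the remaining entries those of $I$. Then $f_2=1+x_2$ and, if $d\ge3$, $f_3=x_3$.

### 3.3 Test protocol

Borrowing a term from quantum information [14], we call a continuous function $w:\mathbb R^m\to[-1,1]$ a **witness against dimension $k$** if

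$$\mathbb E_{\mathsf Q}\,w(Y_1,\dots,Y_m)\le0\quad\text{for all }\mathsf Q\in\mathcal M_k .$$

Our tests reject when the block average

$$\bar w_n=\frac1n\sum_{l=0}^{n-1}w(Y_{lm+1},\dots,Y_{lm+m})$$

exceeds a threshold. The threshold can be set without knowing any relaxation time (Proposition P2).

---

# Supplementary Information

## S1 Non-approximability in one and two dimensions

### S1.1 Setting and notation

In any model, $L$ is the generator and $P_t=e^{tL}$ is the semigroup on $L^2(\pi)$. We extend $X$ to all real times. We also introduce conditionally independent observations $Y_t\sim K(X_t,\cdot)$ at all rational times. These are a device of the proof, and the data remain $Y_1,Y_2,\dots$.

By reversibility, given $X_0$, the future and the time-reversed past are independent and identically distributed. Finite-dimensional distributions are always taken at rational times. An index $n$ marks objects belonging to the $n$-th model of a sequence.

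### S1.2 Cited results

We use two standard results on symmetric diffusions [15, §§5.2, 5.7, 6.3].

**(C1) Fukushima and Lyons–Zheng decompositions.** For $u\in C^1(\mathcal X)$,

$$u(X_t)-u(X_0)=M^u_t+N^u_t=\tfrac12\big(M^u_t-\widetilde M^u_t\big).$$

Here $M^u$ is a continuous martingale with $\langle M^u\rangle_t=2\int_0^t\Gamma(u)(X_s)\,ds$, and $N^u$ is an additive functional with $\mathbb E(N^u_t)^2=o(t)$. The variable $\widetilde M^u_t$ is $M^u_t$ evaluated on the path reversed on $[0,t]$.

**(C2) Girsanov transformation.** For positive $\psi\in C^1(\mathcal X)$, reweighting paths by the stochastic exponential of $M^{\log\psi}$ gives the diffusion with landscape $G-2\log\psi$. From a common initial law, the relative entropy of the new path law on $[0,t]$ with respect to the old one is therefore $\mathbb E^{\rm new}\int_0^t\Gamma(\log\psi)(X_s)\,ds$.

By (C1), the sums of squared increments of $u(X)$ along uniform partitions of $[0,t]$ converge in probability to $2\int_0^t\Gamma(u)(X_s)\,ds$. Also, as $t\to0$,

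$$q_t[u]:=\frac1{2t}\,\mathbb E\big[(u(X_t)-u(X_0))^2\mid X_0=\cdot\,\big]\longrightarrow\Gamma(u)\quad\text{in }L^2(\pi). \tag{S1}$$

Indeed, the first decomposition gives convergence in $L^1$. The second, with the Burkholder–Davis–Gundy inequality, bounds $q_t[u]$ in $L^4$.

### S1.3 Statement of the result (Proposition P1)

**Proposition P1.** *The observation law $\mathsf P$ of a non-degenerate $d$-dimensional system is not in the weak closure of $\mathcal M_k$ for any $k<\min(d,3)$.*

### S1.4 Structure of the proof

We suppose throughout that $\mathsf Q_n\in\mathcal M_k$ converges weakly to $\mathsf P$, and derive a contradiction.

- Section S1.5 transfers $f_1,f_2,f_3$ to the latent spaces of the approximating models.
- Section S1.6 shows that the inner products of their gradients are transferred too, in a weak sense.
- Section S1.7 proves an inequality that holds on every planar domain.
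- Section S1.8 shows that three independent gradients violate this inequality.

### S1.5 From observations to latent functions

**Lemma S-1 (Intermediate times).** *For rational $t_1<\dots<t_m$, the vector $(Y^n_{t_1},\dots,Y^n_{t_m})$ converges in law to $(Y_{t_1},\dots,Y_{t_m})$.*

*Proof.* For bounded continuous $\phi_i$, put $h_i=K\phi_i$ and $s_i=t_{i+1}-t_i$. In every model,

$$\mathbb E\prod_i\phi_i(Y_{t_i})=\langle1,h_1P_{s_1}h_2\cdots P_{s_{m-1}}h_m\rangle .$$

We have $P_s=P_1^s$, and the spectrum of $P_1$ lies in $[0,1]$. On this interval, $\lambda^s$ is a uniform limit of polynomials without constant term. Hence $P_s$ is approximated in operator norm by linear combinations of $P_1,P_2,\dots$, with coefficients and errors independent of the model. For positive integer gaps, the displayed expectation converges by hypothesis. It therefore converges for all gaps. ∎

Call a smooth function $u$ on the latent space of the system **readable** if $u(X_0)$ is almost surely a measurable function of the $Y_t$ with rational $t>0$. Linear combinations of readable functions are readable.

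**Lemma S-2 (Readable functions).** *The emission $f$ is readable. If $u$ and $v$ are readable, so is $\Gamma(u,v)$.*

*Proof.* The function $h(s)=\mathbb E\arctan(s+\xi)$ is continuous and strictly increasing. By path continuity and independence of the noise, $m^{-1}\sum_{i=1}^m\arctan Y_{i/m^2}\to h(f(X_0))$ in probability. Thus $f$ is readable.

If $u$ is readable, stationarity shows that the observations determine $u(X_s)$ at all rational $s\ge0$. They therefore determine the quadratic variation $2\int_0^t\Gamma(u)(X_s)\,ds$ for rational $t$. Dividing by $2t$ and letting $t\to0$ gives $\Gamma(u)(X_0)$. Polarization gives $\Gamma(u,v)$. ∎

**Lemma S-3 (Transfer).** *Let $W=(W^i)$ be a finite family of readable functions. There are smooth, uniformly bounded maps $W_n$ on $\mathcal X_n$ such that*

$$\begin{gathered}W_n(X^n)\to W(X)\ \text{in finite-dimensional distributions},\\ \mathcal E_n(W^i_n)\to\mathcal E(W^i)\ \text{for each }i.\end{gathered} \tag{T}$$

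*Proof. Step 1: comparing past and future.* Fix $\eta>0$. Choose rational times $0<s_1<\dots<s_l$ and a continuous map $H$, bounded by $\|W\|_\infty$, such that

$$\|H(Y_{s_1},\dots,Y_{s_l})-W(X_0)\|_2\le\eta .$$

Put $H_t^\pm=H(Y_{t\pm s_1},\dots,Y_{t\pm s_l})$. By reversibility, $H_0^-$ is also within $\eta$ of $W(X_0)$. Lemma S-1 then gives $\limsup_n\|H_0^{n,+}-H_0^{n,-}\|_2\le2\eta$.

Define $W_n^\eta=\mathbb E[H_0^{n,+}\mid X^n_0=\cdot\,]$. The variables $H_0^{n,\pm}$ are independent and identically distributed given $X_0^n$, so

$$\|H_t^{n,+}-W^\eta_n(X^n_t)\|_2^2=\tfrac12\|H_0^{n,+}-H_0^{n,-}\|_2^2\le2\eta^2+o(1).$$

By Lemma S-1, the finite-dimensional distributions of $H^{n,+}$ converge to those of $H^+$. There are only countably many finite sets of rational times. Taking $\eta=\eta_n\to0$ slowly enough therefore gives measurable maps $W_n$ satisfying the first line of (T).

*Step 2: smoothing.* Let $u_n$ and $u$ be corresponding components. Let $\nu_n$ and $\nu$ be their spectral measures for $-L_n$ and $-L$. By Step 1, $\int e^{-t\lambda}d\nu_n\to\int e^{-t\lambda}d\nu$ for rational $t\ge0$. By Stone–Weierstrass, the integrals of every continuous function on $[0,\infty]$ converge. In particular, for $s>0$,

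$$\mathcal E_n(P^n_su_n)\to\mathcal E(P_su),\qquad\|P_s^nu_n-u_n\|_2\to\|P_su-u\|_2 .$$

Replacing $u_n$ by $P^n_{s_n}u_n$, with $s_n\to0$ slowly enough, gives both lines of (T). Finally, reflection and mollification on each box give a smooth function with the same bound, within $1/n$ in both $L^2(\pi_n)$ and energy norm. ∎

### S1.6 From latent functions to gradients

Call a sequence $v_n\in H^1(\mathcal X_n)$ **admissible** if $\|v_n\|_\infty$ and $\mathcal E_n(v_n)$ are bounded. A smooth function of finitely many admissible sequences is admissible.

**Lemma S-4 (Weak convergence of gradients).** *Let $F=(F^i)$ be smooth and put $A^{ij}=\Gamma(F^i,F^j)$. Suppose that smooth, uniformly bounded maps $W_n=(F_n,A_n)$, with $A_n$ symmetric, satisfy (T) for $W=(F,A)$. There are a constant $C$ and a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that every admissible sequence has the following properties.*

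1. *For rational $t>0$,*
$$\limsup_n|\mathcal E_n(F^i_n,v_n)|\le\omega(t)\limsup_n\mathcal E_n(v_n)^{1/2}+\frac Ct\limsup_n\|v_n\|_\infty .$$
2. $\displaystyle\int v_n\big(\Gamma_n(F^i_n,F^j_n)-A_n^{ij}\big)\,d\pi_n\to0$.

*Proof. Step 1: finite-time energies.* Define

$$\mathcal E^t(u,v)=\frac{\langle u,(1-P_t)v\rangle}t=\frac1{2t}\,\mathbb E\big[(u(X_t)-u(X_0))(v(X_t)-v(X_0))\big],$$

and $R^t=\mathcal E-\mathcal E^t$. The spectral theorem gives $0\le R^t\le\mathcal E$, so

$$|R^t(u,v)|\le R^t(u)^{1/2}\,\mathcal E(v)^{1/2}. \tag{S2}$$

By (T), $R^t_n(F_n^i)\to R^t(F^i)$, which tends to $0$ with $t$. Also $|\mathcal E^t_n(F_n^i,v_n)|\le t^{-1}\|F^i_n\|_\infty\|v_n\|_\infty$. This proves part 1.

*Step 2: squares.* Call a sequence $u_n$ *tight* if $\lim_{t\to0}\limsup_nR_n^t(u_n)=0$, along rational $t$. Tight sequences form a vector space. Hence $u_n=\sum_ic_iF_n^i$ is tight for fixed coefficients $c_i$. Put $u=\sum_ic_iF^i$.

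By (T), $\mathcal E^t_n(u_n,u_n^3)\to\mathcal E^t(u,u^3)$. Letting $t\to0$ and using (S2) gives $\mathcal E_n(u_n,u_n^3)\to\mathcal E(u,u^3)$. By the chain rule,

$$\mathcal E_n(u_n^2)=\tfrac43\mathcal E_n(u_n,u_n^3)\to\mathcal E(u^2).$$

Since also $\mathcal E_n^t(u_n^2)\to\mathcal E^t(u^2)$, the sequence $u_n^2$ is tight.

*Step 3: identifying the limit.* In every model, direct expansion and reversibility give

$$2\mathcal E(u,uv)-\mathcal E(u^2,v)=2\int v\,\Gamma(u)\,d\pi,\qquad 2\mathcal E^t(u,uv)-\mathcal E^t(u^2,v)=2\int v\,q_t[u]\,d\pi .$$

By (S2) and Step 2,

$$\lim_{t\to0}\limsup_n\Big|\int v_n\big(\Gamma_n(u_n)-q^n_t[u_n]\big)\,d\pi_n\Big|=0 .$$

Put $a_n=\sum_{i,j}c_ic_jA_n^{ij}$ and

$$Z_n^\pm=\frac{\big(u_n(X^n_{\pm t})-u_n(X^n_0)\big)^2}{2t}-a_n(X_0^n).$$

Conditional independence of past and future gives $\|q_t^n[u_n]-a_n\|_2^2=\mathbb E[Z_n^+Z_n^-]$. By (T), this converges to $\|q_t[u]-\Gamma(u)\|_2^2$, which tends to $0$ with $t$ by (S1). Thus $\int v_n(\Gamma_n(u_n)-a_n)\,d\pi_n\to0$. Polarization in $(c_i)$ proves part 2. ∎

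### S1.7 A planar flux inequality

Let $\mathbb T=\mathbb R/7\mathbb Z$ and $I_i=(i-1,i)$ for $i=1,\dots,7$. Fix a non-zero smooth function $b_1:\mathbb T\to[0,1]$ with compact support in $I_1$, and let $b_i$ be its translate to $I_i$. The functions

$$\beta_i=b_i-\tfrac17\sum_{l=1}^7b_l$$

have mean zero. All subsets of $\mathcal X$ below are taken in its interior.

**Lemma S-5 (Planar flux).** *Consider a two-dimensional model, a smooth map $(x,y,z):\mathcal X\to\mathbb T^3$, and a measure $\mu$ on $\mathcal X$ with continuous density $\rho\ge0$. Put*

$$\Omega_j^-=\{y\in I_j,\ -2<z<3\},\qquad\Omega_i^+=\{x\in I_i,\ -2<z<3\}.$$

*There are locally Lipschitz functions $v_{ij}^-$ on $\Omega_j^-$ and $v_{ij}^+$ on $\Omega_i^+$, each satisfying*

$$|v|\le1,\qquad\Gamma(v)\le\mathbf 1_{\{0<z<1\}}\,\Gamma(z)\quad\text{a.e.}, \tag{S3}$$

*such that*

$$\begin{aligned}&\sum_{i,j}\int_{\{0<z<1\}}b_i(x)b_j(y)\,\Gamma(z)\,d\mu\\&\quad\le21\sum_{i,j}\Big[\int_{\Omega_j^-}\beta_i(x)b_j(y)\,\Gamma(v_{ij}^-,z)\,d\mu+\int_{\Omega_i^+}b_i(x)\beta_j(y)\,\Gamma(v_{ij}^+,z)\,d\mu\Big].\end{aligned} \tag{S4}$$

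*Proof. Step 1: a planar graph at each level.* For $s\in(0,1)$, let $\Sigma_s=\{z=s,\ \nabla z\ne0\}$. On this curve define the flux measure

$$d\Phi_s=\sum_{i,j}b_i(x)b_j(y)\,\frac{\Gamma(z)\,\rho}{|\nabla z|}\,d\ell,$$

where $d\ell$ is arc length. By the coarea formula, the left side of (S4) equals $\int_0^1\Phi_s(\Sigma_s)\,ds$. In particular, $\Phi_s$ is finite for almost every $s$. Fix such a level.

A *lower cell of type $j$* is a connected component of $\{y\in I_j,\ -2<z<s\}$. An *upper cell of type $i$* is a connected component of $\{x\in I_i,\ s<z<3\}$. The cells are countably many pairwise disjoint connected open sets.

Near a point of $\Sigma_s$ with $x\in I_i$ and $y\in I_j$, the curve cuts a small neighborhood into two connected halves. The point thus borders exactly one lower cell, of type $j$, and one upper cell, of type $i$. Join two cells by an edge if some such point borders both, and weight the edge by the flux of all such points.

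This graph is simple and bipartite, and its finite subgraphs are planar. To draw one, take a short arc across $\Sigma_s$ for each edge, join the ends lying in each cell by a tree inside that cell, and contract the trees.

*Step 2: Euler's bound.* A finite simple bipartite planar graph has a vertex of degree at most $3$. Removing such vertices successively assigns each edge to one endpoint, with at most three edges per vertex.

For a cell $C$, let $\Phi^l(C)$ be the total weight of its edges to cells of type $l$. Let $\bar\Phi(C)$ be the mean of these seven numbers. Applying the assignment to finite subgraphs, and passing to the limit, gives

$$\Phi_s(\Sigma_s)\le3\sum_C\max_l\Phi^l(C)\le3\sum_C\bar\Phi(C)+3\sum_{C,l}|\Phi^l(C)-\bar\Phi(C)| .$$

Every edge has two endpoints, so $\sum_C\bar\Phi(C)=\frac27\Phi_s(\Sigma_s)$. Hence

$$\Phi_s(\Sigma_s)\le21\sum_{C,l}|\Phi^l(C)-\bar\Phi(C)| . \tag{S5}$$

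*Step 3: integrating over levels.* Fix $i,j$. For $p\in\Omega_j^-$ with $z(p)<s$, let $\sigma(p,s)$ be the sign of $\Phi^i(C)-\bar\Phi(C)$, where $C$ is the lower cell containing $p$ at level $s$. Put $\sigma(p,s)=0$ if $z(p)\ge s$ or if $\Phi_s$ is infinite.

The function $\sigma(p,\cdot)$ is measurable. To see this, consider the regular points $q\in\Omega_j^-$ of $z$ that border the lower cell of $p$ at level $z(q)$. They form an open set $O_p$, because a compact path from $p$ to a point just below $q$ also stays below all nearby levels. The fluxes of the cell of $p$ are integrals over $O_p\cap\Sigma_s$, so they are measurable in $s$.

Define

$$v_{ij}^-(p)=-\int_0^1\sigma(p,s)\,ds .$$

If the segment $[p,p']$ lies in $\Omega_j^-$, then $\sigma(p,s)=\sigma(p',s)$ unless $s$ is in the range of $z$ on that segment. Therefore $|v_{ij}^-(p)-v_{ij}^-(p')|\le2\operatorname{osc}_{[p,p']}z$. It follows that $v_{ij}^-$ is locally Lipschitz, with zero gradient at critical points of $z$.

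Near a regular point, choose a coordinate rectangle $U$ having $z$ as one coordinate. Each set $U\cap\{z<s\}$ is connected or empty. Thus $\sigma(p,s)=\sigma_U(s)\mathbf 1_{\{z(p)<s\}}$ on $U$ for some function $\sigma_U$, and

$$\nabla v_{ij}^-=\sigma_U(z)\,\mathbf 1_{\{0<z<1\}}\nabla z\quad\text{a.e. on }U.$$

This proves (S3). Moreover, $\sigma_U(z(q))$ is the sign attached to the lower cell bordered by $q$. The coarea formula therefore gives

$$\int_{\Omega_j^-}\beta_i(x)b_j(y)\,\Gamma(v_{ij}^-,z)\,d\mu=\int_0^1\sum_{C\text{ lower, of type }j}|\Phi^i(C)-\bar\Phi(C)|\,ds .$$

Applying the same construction to $(y,x,1-z)$, and changing sign, gives $v_{ij}^+$ and the corresponding identity for upper cells. Integrating (S5) over $s$ proves (S4). ∎

### S1.8 Proof of Proposition P1

*Step 1: three functions on a planar domain.* Since $k+1\le\min(d,3)$, there are linear combinations $F^1,\dots,F^{k+1}$ of $f_1,\dots,f_{k+1}$ whose matrix $A^{ij}=\Gamma(F^i,F^j)$ equals $I$ at some point. By Lemma S-2, the components of $F$ and $A$ are readable. Lemma S-3 provides $(F_n,A_n)$ satisfying (T), and we take $A_n$ symmetric.

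If $k=1$, adjoin an independent reflecting Brownian coordinate in $[0,1]$, with unit diffusion coefficient, to the system and to every model. Let $F^3$ and $F_n^3$ be this coordinate. Extend $A$ and $A_n$ by a diagonal entry $1$ and zero off-diagonal entries. Property (T) is preserved.

In both cases, the approximating models are now planar, $F$ has three components, and Lemma S-4 applies.

*Step 2: localization.* Fix $0<\varepsilon\le\frac14$. Let $\chi\ge0$ be a smooth function on symmetric matrices, with $\chi(I)>0$, that vanishes unless every entry of its argument is within $\varepsilon$ of the corresponding entry of $I$. Put

$$\mu=\chi(A)\,\pi,\qquad\mu_n=\chi(A_n)\,\pi_n .$$

The total mass $|\mu|$ is positive, and $|\mu_n|\to|\mu|$.

For $0<\delta\le1$, apply Lemma S-5 to $\mu_n$ and the map $\theta_n=F_n/\delta \bmod 7$. Multiply (S4) by $\delta^2$. We let $n\to\infty$ first and $\delta\to0$ second, with $\varepsilon$ fixed.

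*Step 3: the left side.* Let $\kappa(x,y,z)=b_1(z)\sum_{i,j}b_i(x)b_j(y)$, and let $\bar\kappa>0$ be its mean on $\mathbb T^3$. The left side is at least $\int\kappa(\theta_n)\,\Gamma_n(F_n^3)\,d\mu_n$. By Lemma S-4(2) and (T), this converges to

$$\int\kappa(F/\delta)\,A^{33}\,d\mu\ \ge\ \tfrac12\int\kappa(F/\delta)\,d\mu .$$

On the support of $\mu$, the matrix $A$ is invertible, so $F$ is a submersion. The image of $\mu$ under $F$ is therefore absolutely continuous. By the Riemann–Lebesgue lemma, the last expression tends to $\frac12\bar\kappa|\mu|$ as $\delta\to0$.

*Step 4: the right side.* We integrate by parts, as in the classical proofs that a non-degenerate energy matrix yields a density [16]. Consider one term,

$$J_n=\delta^2\int_{\Omega_j^-}\beta_i(x)b_j(y)\,\Gamma_n(v,z)\,d\mu_n,\qquad v=v_{ij}^-,\quad(x,y,z)=\theta_n .$$

Let $B_i$ be a periodic primitive of $\beta_i$. Let $\zeta$ be smooth, equal to $1$ on $[0,1]$, and compactly supported in $(-2,3)$. The vector field

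$$V(x,y,z)=b_j(y)\,\big(-B_i(x)\zeta'(z),\ 0,\ \beta_i(x)\zeta(z)\big)$$

is divergence-free on $\mathbb T^3$. Where $0<z<1$, it equals $(0,0,\beta_ib_j)$. Elsewhere $\nabla v=0$ almost everywhere, by (S3). Hence

$$J_n=\delta\sum_l\int V^l(\theta_n)\,\Gamma_n(v,F_n^l)\,d\mu_n .$$

Put $g_n^l=\delta\,v\,V^l(\theta_n)\,\chi(A_n)$, extended by zero outside $\Omega_j^-$. This function lies in $H^1$, since $V$ has compact support in $\{y\in I_j,\ -2<z<3\}$. The product rule gives

$$\begin{aligned}J_n={}&\sum_l\mathcal E_n(g_n^l,F_n^l)-\delta\sum_l\int v\,V^l(\theta_n)\,\Gamma_n(\chi(A_n),F_n^l)\,d\pi_n\\&-\sum_{l,m}\int v\,\partial_mV^l(\theta_n)\,\Gamma_n(F_n^m,F_n^l)\,d\mu_n .\end{aligned}$$

We bound the three sums separately.

- By (S3), $\delta^2\Gamma_n(v)\le\Gamma_n(F_n^3)$. Thus $\|g_n^l\|_\infty\le C\delta$ and $\mathcal E_n(g_n^l)\le C$, with $C$ independent of $n$ and $\delta$. By Lemma S-4(1), the first sum is asymptotically at most $C'(\omega(t)+\delta/t)$ in absolute value. Since $t$ is arbitrary, it vanishes as $\delta\to0$.
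- The second sum is $O(\delta)$ uniformly in $n$, by Cauchy–Schwarz and (T).
- For fixed $\delta$, the sequence $v\,\partial_mV^l(\theta_n)\,\chi(A_n)$ is admissible. By Lemma S-4(2), we may replace $\Gamma_n(F_n^m,F_n^l)$ by $A_n^{ml}$ in the third sum. Since $\operatorname{div}V=0$, we may then replace $A_n$ by $A_n-I$, whose entries are at most $\varepsilon$ in absolute value on the support of $\mu_n$.

It follows that

$$\limsup_{\delta\to0}\,\limsup_n|J_n|\le C_0\,\varepsilon\,|\mu|,$$

where $C_0$ depends only on $b_1$ and $\zeta$. The terms with $v_{ij}^+$ obey the same bound, after exchanging the roles of $x$ and $y$ in $V$.

*Step 5: conclusion.* The right side of (S4) has $98$ terms. We obtain

$$\tfrac12\bar\kappa\,|\mu|\le21\cdot98\,C_0\,\varepsilon\,|\mu| .$$

The constants $\bar\kappa$ and $C_0$ do not depend on $\varepsilon$, and $|\mu|>0$. For small $\varepsilon$, this is a contradiction. ∎

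## S2 Uniform tests

### S2.1 Statement of the result (Proposition P2)

**Proposition P2.** *If $w$ is a witness against dimension $k$, then*

$$\mathsf Q(\bar w_n\ge u)\le2e^{-nu^2/24}\qquad\text{for all }\mathsf Q\in\mathcal M_k,\ n\ge1,\ u>0 .$$

**Remark (absence of a mixing time).** A slow model might seem able to linger in a region where the witness has positive mean. Deepening that region would give another model in $\mathcal M_k$ with positive mean, which is impossible. The proof makes this argument quantitative.

### S2.2 From an energy inequality to concentration

The next lemma is a sampled version of the Feynman–Kac argument for transportation–information inequalities [17].

**Lemma S-6 (Concentration).** *In any model, let $w:\mathbb R^m\to[-1,1]$ be measurable, and put $\Psi=\mathbb E[w(Y_1,\dots,Y_m)\mid X_0=\cdot\,]$. Suppose that, for some $\Lambda\ge1$,*

$$\int\Psi\psi^2\,d\pi\le\sqrt{2\Lambda m\,\mathcal E(\psi)} \tag{S6}$$

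*for all smooth $\psi>0$ with $\|\psi\|_2=1$. Then $\Pr(\bar w_n\ge u)\le2e^{-nu^2/(24\Lambda)}$ for all $u>0$.*

*Proof.* We may assume $u\le1$. By density and $\mathcal E(|\psi|)\le\mathcal E(\psi)$, inequality (S6) extends to all $\psi\in H^1$ with $\|\psi\|_2=1$.

Let $0<\lambda\le1$. Since $\lambda\sqrt{2\Lambda s}\le s+\Lambda\lambda^2/2$ for $s\ge0$, we have the following inequalities of quadratic forms:

$$e^{\lambda\Psi}\le1+\lambda\Psi+\lambda^2\le1+\tfrac32\Lambda\lambda^2-mL\le e^{3\Lambda\lambda^2/2}(1-mL).$$

The spectral theorem gives $P_{m/2}(1-mL)P_{m/2}\le1$. The positive operator $S=P_{m/2}\,e^{\lambda\Psi}P_{m/2}$ therefore has norm at most $e^{3\Lambda\lambda^2/2}$, and

$$\mathbb E\exp\Big(\lambda\sum_{l<n}\Psi(X_{lm})\Big)=\langle1,S^n1\rangle\le e^{3n\Lambda\lambda^2/2}.$$

Take $\lambda=u/(6\Lambda)$. By Markov's inequality, the average of the $\Psi(X_{lm})$ is at least $u/2$ with probability at most $e^{-nu^2/(24\Lambda)}$.

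The variables $w(Y_{lm+1},\dots,Y_{lm+m})-\Psi(X_{lm})$ are martingale differences for the joint history of $X$ and the observations. Each lies conditionally in an interval of length $2$. By the Azuma–Hoeffding inequality, their average is at least $u/2$ with probability at most $e^{-nu^2/8}$. Adding the two bounds proves the lemma. ∎

### S2.3 Proof of Proposition P2

Fix a $k$-dimensional model and a smooth $\psi>0$ with $\|\psi\|_2=1$. Replacing $G$ by $G-2\log\psi$ gives another $k$-dimensional model, with equilibrium measure $\psi^2\pi$. In this model, $w$ has mean at most zero.

The integral $\int\Psi\psi^2d\pi$ is the mean of $w$ under the original dynamics, started from $\psi^2\pi$. By (C2), the relative entropy between the two path laws on $[0,m]$ is

$$m\int\Gamma(\log\psi)\,\psi^2\,d\pi=m\,\mathcal E(\psi).$$

Pinsker's inequality gives (S6) with $\Lambda=1$, and Lemma S-6 applies. ∎

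## S3 Universality in three dimensions

### S3.1 Setting and notation

After translating and rescaling space, the cube $\mathcal X$ is centered at the origin and $D=1$. A finite reversible chain $Z$ has equilibrium probabilities $p_i>0$, symmetric conductances $c_{ij}$, and jump rates $c_{ij}/p_i$. Write $L_0$ for its generator and $\mathsf p=e^{L_0}$ for its transition matrix.

### S3.2 Statement of the result (Proposition P3)

**Proposition P3.** *Consider a finite reversible chain with all conductances positive, and let $0<\eta<1$. There are a smooth landscape $G$ and disjoint compact sets $U_i\subset\mathcal X$ such that*

$$\pi(U_i)\ge(1-\eta)p_i,\qquad P_1\mathbf 1_{U_j}\ge(1-\eta)\,\mathsf p(i,j)\ \text{ on }U_i . \tag{S7}$$

*These bounds hold for every landscape in a $C^1$ neighborhood of $G$.*

### S3.3 Proof of Proposition P3

*Step 1: the crossbar.* Work on the enlarged cube $\varepsilon^{-1/2}\mathcal X$ with diffusion coefficient $\varepsilon^{-1}$. Shrinking space by $\sqrt\varepsilon$ returns to the original cube with $D=1$.

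For a chain with $M$ states, let $J_i=[2i,2i+1]$ and $J=[2,2M+1]$. Define wells and tubes by

$$\begin{aligned}W_i&=\big(J\times J_i\times[-1,0]\big)\cup\big(J_i\times J_i\times[-1,2]\big)\cup\big(J_i\times J\times[1,2]\big),\\T_{ij}&=J_i\times J_j\times(0,1),\qquad i\ne j .\end{aligned}$$

The wells are disjoint, and each is a connected union of overlapping boxes. The tube $T_{ij}$ has its top face on $W_i$ and its bottom face on $W_j$.

Let $\rho_\varepsilon^0$ equal $p_i/|W_i|$ on $W_i$, equal $\varepsilon c_{ij}/2$ on $T_{ij}$, and vanish elsewhere. For small $\varepsilon$, choose a smooth positive function $\rho_\varepsilon\ge\rho_\varepsilon^0$ that agrees with $\rho^0_\varepsilon$ on the wells and satisfies

$$\int(\rho_\varepsilon-\rho_\varepsilon^0)\,dx\le\varepsilon^2 .$$

Since the well values exceed the tube values, this can be done by interpolating across thin layers to a very small background value. Take $G=-\log\rho_\varepsilon$, and note that $\int\rho_\varepsilon\,dx\to1$.

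*Step 2: resolvents.* Let $g_\varepsilon$ be uniformly bounded functions whose averages over $W_i$ converge to $g_i$. The function $u_\varepsilon=(1-L_\varepsilon)^{-1}g_\varepsilon$ is bounded by $\|g_\varepsilon\|_\infty$ and satisfies

$$\int u_\varepsilon v\,\rho_\varepsilon+\varepsilon^{-1}\int\nabla u_\varepsilon\cdot\nabla v\,\rho_\varepsilon=\int g_\varepsilon v\,\rho_\varepsilon\qquad(v\in H^1). \tag{S8}$$

Taking $v=u_\varepsilon$ shows that $\varepsilon^{-1}\int|\nabla u_\varepsilon|^2\rho_\varepsilon$ is bounded. By Poincaré's inequality, every sequence $\varepsilon\to0$ has a subsequence along which $u_\varepsilon$ converges in $H^1(W_i)$ to a constant $u_i$, for each $i$.

Given numbers $v_i$, choose a fixed, compactly supported Lipschitz function $v$ that equals $v_i$ on $W_i$ and is affine in the third coordinate on each tube. By Cauchy–Schwarz, $\rho_\varepsilon-\rho^0_\varepsilon$ contributes $O(\sqrt\varepsilon)$ to the gradient term of (S8). The wells contribute nothing to that term. By convergence of the traces on its end faces, the tube $T_{ij}$ contributes

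$$\frac{c_{ij}}2(v_i-v_j)\int_{T_{ij}}\partial_3u_\varepsilon\ \longrightarrow\ \frac{c_{ij}}2(v_i-v_j)(u_i-u_j).$$

The limit of (S8) is thus

$$\sum_ip_iu_iv_i+\frac12\sum_{i\ne j}c_{ij}(u_i-u_j)(v_i-v_j)=\sum_ip_ig_iv_i .$$

Hence $u=(1-L_0)^{-1}g$, and the whole family converges.

*Step 3: transition probabilities.* Iterating Step 2 gives convergence for every positive power of the resolvent. We have $P_1=h((1-L_\varepsilon)^{-1})$, where $h(r)=e^{1-1/r}$ is a uniform limit on $[0,1]$ of polynomials without constant term. For compact sets $U_j$ in the interior of $W_j$, it follows that

$$P_1\mathbf 1_{U_j}\longrightarrow\mathsf p(i,j)\,\frac{|U_j|}{|W_j|}\quad\text{in }L^2(W_i).$$

Inside $W_i$, the function $P_t\mathbf 1_{U_j}$ takes values in $[0,1]$ and solves $\partial_tu=\varepsilon^{-1}\Delta u$. After rescaling time, it solves the ordinary heat equation for a duration $\varepsilon^{-1}\ge1$. Interior gradient estimates therefore make the convergence uniform on $U_i$.

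Choose $|U_j|\ge(1-\eta/3)|W_j|$. All $\mathsf p(i,j)$ are positive, so for small $\varepsilon$, (S7) holds with $\eta/2$ in place of $\eta$.

*Step 4: perturbation.* Fix this $\varepsilon$. By (C2) and Pinsker's inequality, a small $C^1$ change of $G$ changes the transition laws uniformly little in total variation. It also changes $\pi$ little. Thus (S7) holds in a neighborhood of $G$. ∎

## S4 Proofs of the main results

### S4.1 Reduction to finite chains

**Lemma S-7 (Finite approximation).** *Consider an equilibrium system with $|f|\le B$, and fix $n$. The law of $(f(X_1),\dots,f(X_n))$ is a weak limit of laws of $(g(Z_1),\dots,g(Z_n))$, where $Z$ is a stationary finite reversible chain and $|g|\le B$.*

*Proof.* By uniform approximation, we may assume that $f$ takes finitely many values. Put $L_s=(P_s-1)/s$. By the spectral theorem, $e^{L_s}\to P_1$ strongly as $s\to0$.

Let $E_r$ be the conditional expectations on increasing finite partitions that refine the level sets of $f$ and generate the $\sigma$-field. For fixed $s$, the operators $E_rL_sE_r$ are uniformly bounded and converge strongly to $L_s$. Their exponentials therefore converge strongly as well.

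On the range of $E_r$, this operator generates the reversible chain on the cells $C_i$ of positive mass, with

$$p_i=\pi(C_i),\qquad c_{ij}=s^{-1}\Pr(X_0\in C_i,\ X_s\in C_j).$$

That range contains $1$ and is stable under multiplication by functions of $f$. Strong convergence thus gives convergence of the product expectations displayed in Lemma S-1. ∎

We can make all conductances positive by adding *resets*, which redraw the state from $(p_i)$ at rate $r$. This adds $rp_ip_j$ to $c_{ij}$, and changes the transition matrix to

$$e^{-r}\mathsf p(i,j)+(1-e^{-r})\,p_j. \tag{S9}$$

### S4.2 Proof of Theorem 2

Let $Z$ be a chain as in Proposition P3, with signal values $g(i)$. Consider a three-dimensional model satisfying (S7) whose emission is within $\tau$ of $g(i)$ on $U_i$. Smooth emissions with $\tau=0$ exist. Put $\varphi_\tau(y)=\inf_{|s|\le\tau}\varphi(y+s)$.

Keeping only the latent paths that lie in $\bigcup_iU_i$ at all sampling times bounds the observation density from below:

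$$q_N(y)\ge(1-\eta)^N\,\mathbb E\prod_{j=1}^N\varphi_\tau\big(y_j-g(Z_j)\big)\qquad\text{for every }N. \tag{S10}$$

*Clause 1.* Translation is continuous in $L^1$. Weak convergence of the signals in Lemma S-7 therefore gives total variation convergence of the noisy observations. Resets at rate $r$ change the law of $N$ observations by at most $Nr$. By (S10) with $\tau=0$, passing to the three-dimensional model changes it by at most $N\eta$. All three errors can be made arbitrarily small.

*Clause 2.* Let $p_n$ now denote the density of $\mathsf P_n$, and let $H_n=-\mathbb E_{\mathsf P}\log p_n$. By (2), these entropies are finite. They are subadditive and at least $n$ times the entropy of $\varphi$, so $H_n/n$ has a finite limit $\bar H$.

Fix $n\ge2$. For a chain from Lemma S-7, put

$$r_n^\tau(y)=\mathbb E\prod_{j=1}^n\varphi_\tau\big(y_j-g(Z_j)\big).$$

Along the approximation, $r_n^0\to p_n$ pointwise. For each chain, $r_n^\tau\to r_n^0$ as $\tau\to0$. For $\tau\le1$, the logarithms of these functions at $(Y_1,\dots,Y_n)$ are bounded in absolute value by

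$$\sum_{j=1}^n\ \sup_{|s|\le2B+1}|\log\varphi(\xi_j+s)|,$$

which is integrable. By dominated convergence, we can choose the chain and $\tau>0$ so that $\mathbb E_{\mathsf P}\log(p_n/r_n^\tau)\le1$.

Add resets with $1-e^{-r}=1/n$, and let $N=ln$. By (S9), each step is independently a reset with probability $1/n$. The probability that resets occur exactly between consecutive blocks of length $n$ is

$$n^{-(l-1)}(1-1/n)^{(n-1)l}\ge(en)^{-l}.$$

Conditionally on this event, the blocks are independent stationary copies of the chain without resets.

Apply Proposition P3 to the chain with resets. By (S10), there is a non-empty open set $\mathcal U\subset C^1\times C^0$, containing a smooth pair, on which

$$q_N(y)\ge(1-\eta)^N(en)^{-l}\prod_{i=0}^{l-1}r_n^\tau(y_{in+1},\dots,y_{in+n}).$$

For any prior with $\Pi(\mathcal U)>0$, it follows that

$$\frac1N\mathrm{KL}\Big(\mathsf P_N\Big\|\int\mathsf Q_N^{G,f}d\Pi\Big)\le\frac{H_n}n-\frac{H_N}N+\frac{1+\log(en)}n-\log(1-\eta)-\frac{\log\Pi(\mathcal U)}N .$$

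Relative entropy is non-decreasing in $N$, so the upper limit over all $N$ is at most

$$\frac{H_n}n-\bar H+\frac{1+\log(en)}n-\log(1-\eta).$$

This tends to zero as $n\to\infty$ and $\eta\to0$. A point mass at a smooth pair in $\mathcal U$ gives the first assertion. A prior with full support charges every such $\mathcal U$, which gives the second. ∎

### S4.3 Proof of Theorem 1

*Clause 1.* On probability measures on $\mathbb R^{\mathbb N}$, the weak topology is metrizable and is generated by bounded continuous functions of finitely many coordinates. The set $\mathcal M_k$ is convex, and $\mathsf P$ lies outside its closure by Proposition P1. The Hahn–Banach theorem gives such a function whose mean under $\mathsf P$ exceeds the supremum of its means over $\mathcal M_k$. Subtracting that supremum and rescaling gives a witness $w:\mathbb R^m\to[-1,1]$ with $\gamma=\mathbb E_{\mathsf P}w>0$.

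Let $n=\lfloor N/m\rfloor$, and reject when $\bar w_n\ge\gamma/2$. By Proposition P2, the rejection probability is at most $2e^{-n\gamma^2/96}$ throughout $\mathcal M_k$.

Under $\mathsf P$, consider $w'=(\gamma-w)/2$. Its conditional mean $\Psi'$ is bounded by $1$ and has zero integral. The system lives on a single box, so it has a spectral gap $\lambda_1>0$. For $\psi>0$ with $\|\psi\|_2=1$,

$$\int\Psi'\psi^2d\pi\le\|\psi-1\|_2\,\|\psi+1\|_2=2\sqrt{\operatorname{Var}_\pi\psi}\le2\sqrt{\mathcal E(\psi)/\lambda_1}.$$

Lemma S-6 applies with $\Lambda=\max\{1,2/(m\lambda_1)\}$. It gives

$$\mathsf P(\bar w_n<\gamma/2)=\mathsf P(\bar w'_n>\gamma/4)\le2e^{-n\gamma^2/(384\Lambda)}.$$

*Clause 2.* If $k\ge d$, then $\mathsf P\in\mathcal M_k$. If $k\ge3$, Theorem 2(1) approximates $\mathsf P_N$ in total variation by laws from $\mathcal M_3\subset\mathcal M_k$. The inequality follows in both cases. ∎

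### S4.4 Proof of Corollary 3

*Clause 1.* For $k=1,2$, the open sets $\{\mathsf P:\mathbb E_{\mathsf P}w>0\}$, with $w$ a witness against dimension $k$, cover the complement of $\overline{\mathcal M_k}$. The space of laws is separable and metrizable, so countably many of them suffice. List all these witnesses as $w^{(r)}$, with corresponding dimensions $k_r$.

Say that witness $r$ *fires* at $n$ blocks if

$$\bar w^{(r)}_n\ge\sqrt{\frac{24}n\log\frac{6r^2n^2}\alpha}.$$

Let $\hat d_N$ be one plus the largest $k_r$ among the witnesses that have fired within $N$ observations, and let $\hat d_N=1$ if none has.

Under $\mathsf Q\in\mathcal M_k$, Proposition P2 applies to every witness with $k_r\ge k$. The probability that any of these ever fires is at most

$$\sum_{r,n\ge1}\frac{\alpha}{3r^2n^2}<\alpha .$$

For a non-degenerate system with $d\ge2$, some listed witness against dimension $\min(d,3)-1$ has positive mean. By the last estimate in Section S4.3 and the Borel–Cantelli lemma, it fires almost surely. The case $d=1$ is trivial.

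*Clause 2.* This is immediate from Theorem 2(1).

*Clause 3.* Put $\bar{\mathsf Q}_N=\int\mathsf Q_N\,d\Pi$, and use the tests of Theorem 1(1). The data-processing inequality gives

$$\mathrm{KL}(\mathsf P_N\|\bar{\mathsf Q}_N)\ge\mathsf P(T_N=1)\log\frac1{\bar{\mathsf Q}_N(T_N=1)}-\log2 .$$

By Theorem 1(1), the right side grows at least linearly in $N$, uniformly in $\Pi$. ∎
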